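\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\KG}{K_{\mathcal G}}
\newcommand{\KL}{K_{\mathcal L}}
\newcommand{\Ke}{K_{\mathrm{eff}}}
\newcommand{\mL}{m_{\mathcal L}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A sharp exchange law for Gaussian--Laplace mixture approximation of heavy-tailed densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

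\begin{document}
\maketitle

\begin{abstract}
We determine how many Gaussian components a Laplace component can replace when a positive mixture approximates a heavy-tailed density. The targets include the isotropic Student and stable laws of tail index $\alpha$ in dimension $d\le3$. The components have adjustable locations and full scale matrices, subject to a mild growth condition on the weights and biases of the associated hidden units. With $\KG$ Gaussian and $\KL$ Laplace components, the best $L_2$ error is
\[
\exp\Big(-(\pi+o(1))\sqrt{\big(\alpha+\tfrac d2\big)\min\big\{\KG+2\KL,\ \KG/(1-r^2)\big\}}\Big),
\qquad r=\frac{4-d}{4+2\alpha}.
\]
Thus one Laplace component is worth two Gaussians up to an explicit threshold, beyond which it is worth nothing to leading order. For the one-dimensional Cauchy law, an asymptotically optimal mixture has one Laplace component in seven. In one dimension we also show that the growth condition cannot be relaxed. As an application, we find the model size at which training against an empirical characteristic function reaches a nearly parametric rate.
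\end{abstract}

\section{Introduction}

Approximating a heavy-tailed density by a finite mixture of light-tailed kernels requires components on many scales. Dang and Entoma \cite{DE} recently proposed positive Gaussian--Laplace mixtures, viewed as single-hidden-layer networks and trained against an empirical characteristic function (CF). On a Cauchy target, they found five Gaussian and five Laplace components to be more accurate than ten Gaussians. Their error bounds take the achieved training loss as a hypothesis, and so do not explain this gain. It is natural to ask how many Gaussians one Laplace component is worth, and how a fixed budget should be divided between the two types.

Two lines of earlier work bear on this question. The first studies mixtures of a single kernel, giving rates over Sobolev classes \cite{NNWG} and the order of the best approximation of Gaussian location mixtures \cite{MWY}. The second studies root-exponential approximation, by rational functions \cite{Newman,Stahl} and by exponential sums \cite{BH}. The closest work is that of Darrow \cite{Darrow}. He obtains sharp leading exponents in the uniform norm for exponential sums, for rational functions, and for signed Gaussian sums with free centers and widths, including Gaussian approximation of algebraic tails. The case $\KL=0$ below is an $L_2$ counterpart of his results, and we claim no novelty for its constant.

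These sharp results treat one family at a time. The CF of a centered Gaussian--Laplace mixture is an exponential sum \emph{plus} a rational function of $|\eta|^2$. Each part can cancel the error of the other, so the separate lower bounds do not combine. We know of no earlier sharp rate for the two families used together.

Our contributions are the following.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item We find the leading constant in the logarithm of the best $L_2$ error as a function of both component counts (Theorem~\ref{thm:main}). It exhibits an exchange rate of two, followed by saturation.
\item We deduce the optimal division of a fixed budget (Corollary~\ref{cor:split}). For the Cauchy law with $d=1,2,3$, the optimal Laplace shares are $1/7$, $1/17$ and $1/71$.
\item For $d=1$, we show that our condition $\log\rho=o(\sqrt K)$ on the size $\rho$ of the hidden parameters of a $K$-component model is best possible (Proposition~\ref{prop:large}).
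\item We identify the component counts, of order $(\log M)^2$, that are necessary and sufficient for squared error $M^{-1+o(1)}$ from $M$ observations (Corollary~\ref{cor:data}).
\end{itemize}

Several of our tools are borrowed. Positive quadrature is used for exponential sums in \cite{Koyama,Darrow}. Averaging the logarithm of a Blaschke product goes back to \cite{Newman}, and squared Blaschke test functions and zero counts both appear in \cite{Darrow}. Alternation for positive exponential sums is classical \cite{Kammler}, and the heat-flow count of zeros of Gaussian sums is taken from \cite{KMV}. The main new step is a \emph{pointwise} lower bound on the mixing density that the Laplace components leave to the Gaussians (Lemma~\ref{lem:residual}), together with a comparison argument that accepts this sign-changing density as its target.

Section~\ref{sec:setting} describes the targets and the mixture class. Section~\ref{sec:error} contains the error analysis. Section~\ref{sec:large} treats large hidden parameters, Section~\ref{sec:data} treats sampled data, and Section~\ref{sec:conclusion} concludes. The more technical proofs are in the appendices.

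\section{Gaussian--Laplace approximation of heavy tails}\label{sec:setting}

\subsection{Target densities}
Fix $d\in\{1,2,3\}$, the dimensions in which the Laplace kernel is square integrable \cite[Appendix~D]{DE}. Fix a tail index $\alpha>0$ and put $a=\alpha/2$.

\begin{assumption}[Target assumptions]\label{ass}
The density $g$ on $\R^d$ has CF $G(\eta)=\int_0^\infty e^{-v|\eta|^2}q(v)\,dv$, where $q$ is a probability density. For some $c\in(0,1]$ and $C<\infty$:
\begin{enumerate}[noitemsep,topsep=2pt,label=(A\arabic*),leftmargin=*]
\item $q(v)\le C\exp(-v^{-c})$ for $0<v\le1$;
\item $|q(v)-q_0(v)|\le Ce^{-cv}$ for $v\ge1$, where $q_0(v)=\int_0^\infty e^{-\lambda v}p(\lambda)\,d\lambda$ and $c\lambda^a\le p(\lambda)\le C\lambda^a$ for all $\lambda>0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Discussion of Assumption~\ref{ass}]
The assumption gives $q_0(v)\asymp v^{-1-a}$ and $q(v)=O(v^{-1-a})$ on $(0,\infty)$. For the Student law with $\alpha$ degrees of freedom, $q(v)\propto v^{-1-a}e^{-s/v}$ with $s>0$. For the stable law $G(\eta)=e^{-|\eta|^\alpha}$, $\alpha<2$, $q$ is the one-sided $a$-stable density. Both satisfy (A1); see \cite{Zolotarev} for the latter. Up to positive factors, they are the Laplace transforms of
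\[
\sum_{k\ge0}\frac{(-s)^k\lambda^{a+k}}{k!\,\Gamma(a+k+1)}
\qquad\text{and}\qquad
e^{-\lambda^a\cos\pi a}\sin(\lambda^a\sin\pi a),
\]
respectively, the second by \cite{Pollard}. These functions are comparable to $\lambda^a$ near zero and are $O(e^{\lambda/4})$. Replacing them by $\lambda^a$ beyond a small $\lambda_0$ gives (A2).
\end{remark}

\subsection{Mixture class}
As in \cite{DE}, a Gaussian--Laplace mixture $\widehat g$ has CF
\[
\widehat G(\eta)=\sum_{k=1}^{\KG}\beta_k^{(\mathcal G)}e^{i\eta^\top\mu_k-\eta^\top\Sigma_k\eta/2}
+\sum_{\ell=1}^{\KL}\beta_\ell^{(\mathcal L)}\frac{e^{i\eta^\top\nu_\ell}}{1+\eta^\top\Lambda_\ell\eta},
\]
with positive-definite matrices and nonnegative mixture weights of sum one. The hidden units act on $\Sigma_k^{-1/2}(x-\mu_k)$ and $\Lambda_\ell^{-1/2}(x-\nu_\ell)$. For $\rho\ge1$, let $\cM(\KG,\KL;\rho)$ be the class of mixtures whose hidden weights and biases satisfy
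\begin{equation}\label{eq:rho}
\|\Sigma_k^{-1/2}\|,\quad|\Sigma_k^{-1/2}\mu_k|,\quad\|\Lambda_\ell^{-1/2}\|,\quad|\Lambda_\ell^{-1/2}\nu_\ell|\ \le\ \rho .
\end{equation}
Each bounded parameter set of \cite{DE} lies in such a class. Condition \eqref{eq:rho} puts no upper bound on the scales, and it lets each component lie up to $\rho$ of its own widths from the origin. The best error is
\[
\cE(\KG,\KL;\rho)=\inf\big\{\|g-\widehat g\|_{L_2(\R^d)}:\ \widehat g\in\cM(\KG,\KL;\rho)\big\}.
\]

\paragraph{Notation.}
The accuracy is $\eps=e^{-L}$ with $L\to\infty$. We write $X\lesssim Y$ if $X\le e^{o(L)}Y$, uniformly in the running variables. Constants $C$ and $o(\cdot)$ terms may depend on $g$ and on fixed auxiliary parameters. Put
\[
\omega=a+\frac d4,\qquad r=1-\frac{\omega}{1+a}=\frac{4-d}{4+2\alpha},\qquad
N(L,T)=\frac1{\pi^2}\int_0^T(L-\omega t)\,dt .
\]
Then
\begin{equation}\label{eq:N}
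N(L):=N\Big(L,\frac L\omega\Big)=\frac{L^2}{\pi^2(\alpha+d/2)},\qquad
N\Big(L,\frac L{1+a}\Big)=(1-r^2)N(L).
\end{equation}
Let $\phi_v(x)=(4\pi v)^{-1/2}e^{-x^2/4v}$. For a finite multiset $A\subset(0,\infty)$ of size $|A|$, define
\[
B_A(v)=\prod_{z\in A}\frac{v-z}{v+z},\qquad
\cS(A)=\operatorname{span}\{\partial_z^i\phi_z:\ z\in A,\ 0\le i<\text{multiplicity of }z\}.
\]
Sums of multisets add multiplicities, and $\cS(A)'$ is the space of $x$-derivatives of elements of $\cS(A)$.

\section{Error analysis}\label{sec:error}
We first construct mixtures that assign the largest scales to Laplace components. We then show that no mixture in the class does better.

\subsection{Quadrature and the upper bound}
Regard $F_1(t)=\exp(-e^t|\eta|^2)$ and $F_2(t)=(1+e^t|\eta|^2)^{-1}$ as elements of $L_2(\R^d)$. Each has norm proportional to $e^{-dt/4}$. The function $F_j$ is holomorphic for $|\operatorname{Im}t|<j\pi/2$, which is the origin of the factor two.

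\begin{lemma}[Positive quadrature]\label{lem:quad}
Let $j\in\{1,2\}$ and $-\sqrt L\le t_1\le t_2\le L/\omega$. Let $\mu$ be a positive measure on $[t_1,t_2]$ with density at most $Ce^{-at}$. There is a positive measure $\mu'$ on $[t_1,t_2]$ of the same mass, supported on at most
\[
\frac1{j\pi^2}\int_{t_1}^{t_2}(L-\omega t)\,dt+o(L^2)
\]
points, such that $\|\int F_j\,d(\mu-\mu')\|_{L_2}\lesssim\eps$.
\end{lemma}
The proof is in Appendix~\ref{app:quad}.

\begin{lemma}[Upper bound]\label{lem:upper}
Uniformly for $L/(1+a)\le T\le L/\omega$, there is $\widehat g\in\cM(\KG,\KL;L^{1/c})$ with $\|g-\widehat g\|_{L_2}\lesssim\eps$ and
\[
\KG\le N(L,T)+o(L^2),\qquad 2\KL\le N(L)-N(L,T)+o(L^2).
\]
If $T=L/\omega$, one can take $\KL=0$.
\end{lemma}

\begin{proof}
Let $q_1(v)=\int_0^{e^{-T}}e^{-\lambda v}p(\lambda)\,d\lambda$. By Fubini's theorem,
\[
G(\eta)=\int_0^\infty e^{-v|\eta|^2}(q-q_1)(v)\,dv+\int_T^\infty F_2(t)\,p(e^{-t})\,dt .
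\]
Since $q\ge0$ and $q_1\le q_0$, the negative part of $q-q_1$ satisfies
\begin{equation}\label{eq:neg}
(q-q_1)_-(v)\le C\min\{e^{-(1+a)T},e^{-cv}\}.
\end{equation}
As $(1+a)T\ge L$ and $d<4$, deleting this part changes the total mass, and the function in $L_2$, by $\lesssim\eps$.

The positive part is at most $q$, and at most $Ce^{-L^2/2}v^{-1-a}$ for $v\ge L^2e^T$. Restrict it to $L^{-2/c}\le v\le\min\{L^2e^T,e^{L/\omega}\}$, and restrict the second integral to $t\le L/\omega$. This costs $O(\eps)$ in $L_2$, by (A1) and $\int_{L/\omega}^\infty e^{-\omega t}dt=\eps/\omega$. Apply Lemma~\ref{lem:quad} to both integrals, with $t=\log v$ in the first. If the resulting mass exceeds one, it does so by $\lesssim\eps$, and we normalize. Otherwise we give the missing mass to one Gaussian so wide that its $L_2$ norm is below $\eps$.
\end{proof}

\subsection{Reduction to a signed Gaussian scale mixture}\label{sub:red}
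In Subsections~\ref{sub:red}--\ref{sub:comp} we assume
\begin{equation}\label{eq:H}
\widehat g\in\cM(\KG,\KL;\rho),\qquad\|g-\widehat g\|_{L_2}\le\eps,\qquad\rho+\KG+\KL\le e^{o(L)}.
\end{equation}
By Plancherel's theorem and polar coordinates, some unit vector $u$ satisfies
\begin{equation}\label{eq:ray}
\int_\R|G(\xi u)-\widehat G(\xi u)|^2\,|\xi|^{d-1}d\xi\le C\eps^2 .
\end{equation}
The marginal of $g$ in direction $u$ is $g_1=\int\phi_vq(v)\,dv$. The marginal $f$ of $\widehat g$ is a one-dimensional mixture with the same mixture weights. From now on its parameters are denoted by $\mu_k,\sigma_k$ and $\beta_\ell,\nu_\ell,b_\ell$. By \eqref{eq:rho},
\begin{equation}\label{eq:rho1}
1+|\mu_k|\le2\rho\sigma_k,\qquad1+|\nu_\ell|\le2\rho b_\ell .
\end{equation}
The derivative of the $\ell$th weighted Laplace component drops by $\kappa_\ell=\beta_\ell/b_\ell^2$ at $\nu_\ell$. These kinks all have the same sign, which forces them to be small.

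\begin{lemma}[Kink sizes]\label{lem:kink}
We have $\sum_\ell\kappa_\ell(1+|\nu_\ell|)^{2-d/2}\lesssim\eps$.
\end{lemma}
The proof is in Appendix~\ref{app:kink}.

Fix $0<\delta<\tau\le1/\omega$, and set
\[
V=[L^2,e^{\tau L}],\qquad v_*=e^{(\tau-\delta)L},\qquad J=\lceil2/\delta\rceil .
\]
Let $\cP$ be the space of polynomials of degree less than $2J$. We use the norm
\[
\|F\|_*=\sup_{x\ne0}\frac1{w(x)}\Big|\int_0^xF\Big|,\qquad
w(x)=|x|^{1/2}(1+|x|)^{(d-1)/2}(1+x^2/v_*)^J .
\]
By Cauchy--Schwarz, $\|F\|_*\le\|F\|_{L_2(\R)}$. For $\operatorname{Re}z\ge0$, the Taylor polynomial of degree $i$ approximates $e^{-z}$ within $2|z|^s$ for every $s\in[i,i+1]$. Taking $z=x^2/4v$ and $s=J-\frac14,\ \frac14,\ J+\frac14$ gives, for $\operatorname{Re}v>0$,
\begin{equation}\label{eq:taylor}
\dist_*(\phi_v,\cP)\le C|v|^{-1/4}\Big|\frac{v_*}v\Big|^J,\qquad
\dist_*(\phi_v',\cP)\le C|v|^{-3/4}\min\Big\{1,\Big|\frac{v_*}v\Big|^J\Big\},
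\end{equation}
where complex coefficients are allowed for complex $v$.

A centered Laplace density is a Gaussian scale mixture:
\[
\frac{e^{-|x|/b}}{2b}=b^{-2}\int_0^\infty\phi_v(x)e^{-v/b^2}\,dv .
\]
We therefore define
\[
\mL(v)=\sum_\ell\kappa_\ell e^{-v/b_\ell^2},\qquad m=q_0-\mL,\qquad h=\int_V\phi_v\,m(v)\,dv .
\]
For $d=1$, the Laplace locations contribute an additional odd term,
\[
m_o(v)=\sum_\ell\kappa_\ell\nu_\ell e^{-v/b_\ell^2},\qquad h_o=\int_V\phi_v'\,m_o(v)\,dv .
\]
For $d=2,3$ we put $m_o=h_o=0$.

\begin{lemma}[Reduction]\label{lem:reduce}
There is a function $f_0$, the sum of an element of $\cP$ and a real combination of $n_0\le\KG+o(L^2)$ Gaussian densities, such that $\|h+h_o-f_0\|_*\lesssim\eps$. Moreover, $|m_o(v)|\lesssim\eps^{2/3}v^{-(1+a)/3}$ on $V$.
\end{lemma}
The proof is in Appendix~\ref{app:reduce}.

\subsection{The residual left by the Laplace components}

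\begin{lemma}[Pointwise residual bound]\label{lem:residual}
There is a multiset $Z\subset V$ with $|Z|\le2\KL$ such that
\begin{equation}\label{eq:residual}
v^{-1-a}|B_Z(v)|\lesssim|m(v)|,\qquad v\in V.
\end{equation}
If $\tau<1/(1+a)$, one can take $Z=\emptyset$.
\end{lemma}

\begin{proof}
If $\tau<1/(1+a)$, then $\mL\lesssim\eps$ gives $m\ge q_0/2$ on $V$ for large $L$.

In general, let $\lambda_1,\dots,\lambda_n$ be the distinct values of $b_\ell^{-2}$, and let $f_1,\dots,f_{2n}$ be the functions $e^{-\lambda_iv}$ and $ve^{-\lambda_iv}$. Given $\gamma>0$, choose $Z=\{z_1,\dots,z_{2n}\}\subset V$ to maximize
\[
|\det(f_i(z_j))|\Big/\prod_j\big(|m(z_j)|+\gamma\big).
\]
Fix $v\in V\setminus Z$ and solve $f_i(v)=\sum_jc_jf_i(z_j)$, $i\le2n$. Cramer's rule and maximality give $|c_j|\,|m(z_j)|\le|m(v)|+\gamma$.

The exponential sum $U(\lambda)=e^{-\lambda v}-\sum_jc_je^{-\lambda z_j}$ has a double zero at each $\lambda_i$. It has at most $2n+1$ terms, hence at most $2n$ real zeros counted with multiplicity, so it does not change sign. Therefore
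\[
\int_0^\infty|U|\,p\,d\lambda=\Big|m(v)-\sum_jc_jm(z_j)\Big|\le(2n+1)\big(|m(v)|+\gamma\big).
\]
The function $\Phi(s)=s^{-1-a}B_Z(s)$ is holomorphic and bounded by $|s|^{-1-a}$ for $\operatorname{Re}s>0$. It is thus the Laplace transform of a function $\psi$, and inversion along $\operatorname{Re}s=1/\lambda$ gives $|\psi(\lambda)|\le C\lambda^a$, with $C$ independent of $Z$. Since $\Phi$ vanishes on $Z$,
\[
v^{-1-a}|B_Z(v)|=\Big|\int_0^\infty U\psi\,d\lambda\Big|\le C(2n+1)\big(|m(v)|+\gamma\big).
\]
The final bound is trivial for $v\in Z$. Let $\gamma\to0$ along a sequence for which the $z_j$ converge.
\end{proof}

\subsection{Comparison with a centered Gaussian sum}\label{sub:comp}
Let $\Pi$ be the set of interior points of $V$ at which $m$ changes sign, and let $S=|\Pi|$. By \eqref{eq:residual}, $\Pi\subset Z$.

\begin{lemma}[Alternation]\label{lem:alt}
For every integer $n\ge1$ there are a set $Q\subset V$ of $n$ points and $h^*\in\cS(\Pi+Q)$ with the following property. The number $\Delta=\|h-h^*\|_*$ is positive, and $w(x)^{-1}\int_0^x(h-h^*)$ takes the values $\pm\Delta$ alternately at $S+2n-1$ points of $(0,\infty)$.
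\end{lemma}
The proof is in Appendix~\ref{app:alt}. In the next two lemmas we assume $n\le e^{o(L)}$ and write $Y=\Pi+Z+2Q$.

\begin{lemma}[Size of the comparison error]\label{lem:test}
We have
\[
\int_V|B_Y(v)|\,v^{-\omega}(1+v/v_*)^{-J-1}\,\frac{dv}v\lesssim\Delta .
\]
\end{lemma}

\begin{proof}
For $\operatorname{Re}s>0$, put $T_sF=\int_0^\infty xe^{-x^2/4s}F(x)\,dx$, so that $T_s\phi_v=\pi^{-1/2}s\sqrt v/(s+v)$. Let $\vartheta=1/(|Y|+2)$. On the rays $|\arg s|=\pi/2-\vartheta$, integration by parts gives
\[
|T_sF|\le C\vartheta^{-C}|s|^{1/2}w(|s|^{1/2})\,\|F\|_* .
\]
Let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|\le\pi/2+\vartheta$. Define
\[
U(z)=B_{\Pi+2Q}(z)\,(1+z)^{-(d+2)/4}(1+z/v_*)^{-J-1},\qquad
\Xi F=\frac1{2i\sqrt\pi}\int_\Gamma U(z)\,T_{-z}F\,\frac{dz}z .
\]
Cauchy's formula gives $\Xi\phi_v=\sqrt v\,U(v)$ for $v>0$, so $\Xi$ annihilates $\cS(\Pi+Q)$. Each Blaschke factor has modulus at most $1+C\vartheta$ on $\Gamma$, so their product is bounded there. Hence
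\[
|\Xi F|\lesssim\|F\|_*\int_0^\infty\Big(\frac t{1+t}\Big)^{3/4}\frac1{1+t/v_*}\,\frac{dt}t\lesssim\|F\|_* .
\]
Since $Um$ does not change sign on $V$, we obtain $\int_V\sqrt v\,|Um|\,dv=|\Xi(h-h^*)|\lesssim\Delta$. Now insert \eqref{eq:residual}.
\end{proof}

List $Y$ as $y_1\le y_2\le\cdots$, and let $W$ be the multiset $\{y_2,y_4,\dots\}$. Since $Y$ contains $2(\Pi+Q)$, the multiset $W$ contains $\Pi+Q$. Thus $h^*\in\cS(W)$. The same nodes suffice for the odd term.

\begin{lemma}[The odd term]\label{lem:odd}
There is $h_o^*\in\cS(W)'+\cP$ with $\|h_o-h_o^*\|_*\lesssim\eps^{2/3}\Delta^{1/3}$.
\end{lemma}

\begin{proof}
We may assume $d=1$. By the Hahn--Banach theorem, it suffices to bound $\Xi h_o$ for every functional $\Xi$ of norm one that annihilates $\cS(W)'+\cP$. The function $v\mapsto\Xi\phi_v'$ is holomorphic for $\operatorname{Re}v>0$ and vanishes on $W$. By \eqref{eq:taylor}, its product with $v^{3/4}(1+v/v_*)^J$ is bounded by $C$. Dividing by $B_W$ and applying the maximum principle gives
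\[
|\Xi\phi_v'|\le Cv^{-3/4}(1+v/v_*)^{-J}|B_W(v)|,\qquad v>0.
\]
Let $D(v)=\min_{y\in Y}|v-y|/(v+y)$. With at most one exception, each odd-indexed point of $Y$ has an even-indexed neighbor in the list that lies between it and $v$. These neighbors have distinct indices, and each gives a Blaschke factor of no larger modulus. Hence $D|B_W|^2\le|B_Y|$, and
\[
|B_W|\le|B_W|^{2/3}\le|B_Y|^{1/3}D^{-1/3}.
\]
Using Lemma~\ref{lem:reduce} and $\frac14-\frac{1+a}3=-\frac\omega3$, we get
\[
|\Xi h_o|\lesssim\eps^{2/3}\int_V\Big(|B_Y(v)|\,v^{-\omega}(1+v/v_*)^{-J-1}\Big)^{1/3}D(v)^{-1/3}\,\frac{dv}v .
\]
H\"older's inequality, Lemma~\ref{lem:test} and $\int_VD^{-1/2}\,dv/v\le C|Y|L$ complete the proof.
\end{proof}

\begin{lemma}[Sign changes]\label{lem:signs}
A function $P(x)+\sum_{j=1}^k\big(c_j\phi_{v_j}(x-x_j)+c_j'\phi_{v_j}'(x-x_j)\big)$, with $P\in\cP$, $v_j>0$ and real $c_j,c_j',x_j$, changes sign at most $2J+2k$ times. The same holds for pointwise limits of such functions.
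\end{lemma}
The proof is in Appendix~\ref{app:signs}.

\begin{lemma}[Lower bound]\label{lem:lower}
Under \eqref{eq:H},
\[
\KG+2\KL\ge N(L)-o(L^2),\qquad\KG\ge(1-r^2)N(L)-o(L^2).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:alt} with $n=n_0+\lceil(|Z|-S)/2\rceil+J+3$, and consider
\[
H=f_0-h^*-h_o^*=(h-h^*)+(h_o-h_o^*)-(h+h_o-f_0).
\]
Suppose that $\Delta>\|h_o-h_o^*\|_*+\|h+h_o-f_0\|_*$. Since $h-h^*$ is even, $\int_0^xH$ then alternates in sign at $S+2n-1$ points of each half-line. It vanishes at $0$, so $H$ has at least $2(S+2n-2)$ sign changes.

On the other hand, $h^*+h_o^*\in\cS(W)+\cS(W)'+\cP$, and repeated nodes of $W$ are limits of distinct nodes. Lemma~\ref{lem:signs} therefore bounds the number of sign changes by
\[
2J+2n_0+2|W|\le2J+2n_0+S+|Z|+2n .
\]
The two counts contradict the choice of $n$. Hence $\Delta\lesssim\eps+\eps^{2/3}\Delta^{1/3}$, that is, $\Delta\lesssim\eps$.

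By Lemma~\ref{lem:test}, the average of $|B_Y(e^t)|e^{-\omega t}$ over $2\log L\le t\le(\tau-\delta)L$ is $\lesssim\eps$. Apply Jensen's inequality to its logarithm. Since $-\int_\R\log|\tanh(t/2)|\,dt=\pi^2/2$,
\[
\frac{\pi^2}2|Y|\ge-\int_{2\log L}^{(\tau-\delta)L}\log|B_Y(e^t)|\,dt\ge\pi^2N\big(L,(\tau-\delta)L\big)-o(L^2).
\]
Also $|Y|=S+|Z|+2n\le2\KG+2|Z|+o(L^2)$. Thus
\[
\KG+|Z|\ge N\big(L,(\tau-\delta)L\big)-o(L^2).
\]
For the first claim, take $\tau=1/\omega$ and use $|Z|\le2\KL$. For the second, take $\tau=1/(1+a)-\delta$ and $Z=\emptyset$. In both cases let $\delta\to0$ and use \eqref{eq:N}.
\end{proof}

\subsection{Main $L_2$ error law}

\begin{theorem}[Exchange law]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\KG\to\infty$, and let $\KL\ge0$ and $\rho$ vary with $\KG$ so that
\[
\log(1+\KL)=o(\sqrt{\KG}),\qquad\KG^{1/c}\le\rho\le e^{o(\sqrt{\KG})}.
\]
Then
\[
-\log\cE(\KG,\KL;\rho)=(\pi+o(1))\sqrt{(\alpha+d/2)\,\Ke},\qquad
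\Ke=\min\Big\{\KG+2\KL,\ \frac{\KG}{1-r^2}\Big\}.
\]
Centered isotropic components attain this rate.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and note that $\Ke\asymp\KG$.

First define $L$ by $N(L)=(1+\delta)\Ke$. If $\cE<e^{-L}$ along a subsequence, then \eqref{eq:H} holds there. Lemma~\ref{lem:lower} gives $\Ke\ge(1-o(1))N(L)$, a contradiction.

Next define $L$ by $N(L)=(1-\delta)\Ke$. If $N(L)\le(1-\delta/2)\KG$, take $T=L/\omega$. Otherwise choose $T<L/\omega$ with $N(L,T)=(1-\delta/2)\KG$. In that case $(1-r^2)N(L)\le(1-\delta)\KG$ gives $T\ge L/(1+a)$, and
\[
N(L)-N(L,T)\le2\KL-\delta\KG/2 .
\]
In either case the mixture of Lemma~\ref{lem:upper} eventually belongs to $\cM(\KG,\KL;\rho)$, so $\cE\le e^{-L+o(L)}$. Letting $\delta\to0$ proves the theorem.
\end{proof}

\begin{corollary}[Optimal allocation]\label{cor:split}
Let $K\to\infty$ and $K^{1/c}\le\rho\le e^{o(\sqrt K)}$. Then
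\begin{equation}\label{eq:opt}
-\log\min_{\KG+\KL=K}\cE(\KG,\KL;\rho)=(\pi+o(1))\sqrt{\frac{(2\alpha+d)K}{2-r^2}} .
\end{equation}
A sequence of allocations attains this rate if and only if $\KL/K\to r^2/(2-r^2)$.
\end{corollary}

\begin{proof}
Pass to a subsequence with $\KL/K\to s$. If $s<1$, Theorem~\ref{thm:main} applies with
\[
\Ke/K\to\min\{1+s,\ (1-s)/(1-r^2)\}.
\]
This limit has the unique maximum $2/(2-r^2)$ at $s=r^2/(2-r^2)$. If $s=1$, adding $\lceil\delta K\rceil$ Gaussians for arbitrarily small $\delta>0$ shows that $-\log\cE\le o(\sqrt K)$.
\end{proof}

\subsection{Discussion of the error law}
To reach accuracy $\eps$, the tail must be resolved up to spatial scale $\eps^{-1/(\alpha+d/2)}$. Laplace components cover a given range of scales with half as many terms as Gaussians. Using them from scale $b$ upward, however, creates a total kink of size $b^{-\alpha-2}$. They are therefore useful only for $b\ge\eps^{-1/(\alpha+2)}$, a range that accounts for the fraction $r^2$ of the Gaussian cost. For the isotropic Cauchy law, $\alpha=1$, the constants are as follows.
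\begin{center}
\begin{tabular}{cccc}
\toprule
$d$ & $r$ & Optimal Laplace share & Fraction of components saved at equal accuracy\\
\midrule
1 & $1/2$ & $1/7$ & $1/8$\\
2 & $1/3$ & $1/17$ & $1/18$\\
3 & $1/6$ & $1/71$ & $1/72$\\
\bottomrule
\end{tabular}
\end{center}
For $d=1$, the error exponent is $\pi\sqrt{12K/7}$ for the optimal allocation, $\pi\sqrt{3K/2}$ for Gaussians alone, and $\pi\sqrt K$ for an equal split. The advantage of Laplace components observed in \cite{DE} thus persists for large budgets, but the equal split used there is eventually worse than a purely Gaussian model. These statements are asymptotic and make no prediction at $K=10$.

\section{Large hidden parameters}\label{sec:large}
Sufficiently narrow off-center Gaussians can repair a kink without using negative mixture weights. As a result, the condition $\log\rho=o(\sqrt K)$ cannot be weakened.

\begin{proposition}[Sharpness of the growth condition]\label{prop:large}
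Let $d=1$, fix $\gamma>0$, and let $\rho=e^{\gamma\sqrt K}$. Then \eqref{eq:opt} fails:
\[
\liminf_{K\to\infty}\ \frac{-1}{\sqrt K}\log\min_{\KG+\KL=K}\cE(\KG,\KL;\rho)>\pi\sqrt{\frac{2\alpha+1}{2-r^2}} .
\]
\end{proposition}

\begin{proof}
We use the following consequence of \cite[Theorem~2]{MWY}. Uniformly over a fixed class of sub-Gaussian mixing laws, a Gaussian location mixture is within $e^{-k}$ in total variation of one with $O(k)$ atoms. For $k\le2L$, atoms more than $L$ standard deviations from the origin then have total weight $O(e^{-k})$ and may be deleted. Since the densities are bounded, the $L_2$ error is $O(e^{-k/2})$.

Fix a small $\delta>0$ and repeat the proof of Lemma~\ref{lem:upper} with $T=(1-\delta)L/(1+a)$. Relative to $T=L/(1+a)$, this saves at least $r\delta L^2/(2\pi^2(1+a))-o(L^2)$ components. It remains to handle $q_-=(q-q_1)_-$, which by \eqref{eq:neg} is at most $C\kappa$ with $\kappa=\eps^{1-\delta}$.

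Put $u_j=4^{-j}L^2$ and $n=\lceil\delta L\rceil$. Outside $[u_n,u_0]$, the function $q_-$ contributes $\lesssim\eps$ in mass and in $L_2$, because $\kappa u_n^{3/4}\lesssim\eps$. For $0\le j<n$, define
\[
h_j=C_1\kappa\big(u_j\phi_{u_j}-u_{j+1}\phi_{u_{j+1}}\big)-\int_{u_{j+1}}^{u_j}\phi_v\,q_-(v)\,dv .
\]
We have $\phi_s\le\sqrt7\,\phi_{7u/8}$ for $u/8\le s\le7u/8$, and $\sqrt7<4$. Hence, for a large constant $C_1$, $h_j$ is the convolution of $\phi_{u_j/8}$ with a function between $\kappa u_j\phi_{7u_j/8}$ and $C_1\kappa u_j\phi_{7u_j/8}$. After rescaling, the quoted result with $k=2\delta L$ approximates $h_j$ to $\lesssim\eps$ by $O(\delta L)$ positive Gaussians.

The sum telescopes:
\[
-\int_{u_n}^{u_0}\phi_vq_-\,dv=\sum_{j<n}h_j-C_1\kappa u_0\phi_{u_0}+C_1\kappa u_n\phi_{u_n}.
\]
The last term is $\lesssim\eps$ and is dropped. We absorb the negative term into $\int_{u_0}^{2u_0}\phi_v(q-q_1)\,dv$, where $q-q_1\asymp u_0^{-1-a}\gg\kappa$. Since $\phi_{u_0/2}\le\sqrt3\,\phi_s$ for $u_0/2\le s\le3u_0/2$, the result is a positive sub-Gaussian location mixture of $\phi_{u_0/2}$. With $k=2L$ it needs $O(L)$ components.

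The rest of the construction is unchanged. The repair costs $O(\delta^2L^2)+O(L)$ components, with constants independent of $\delta$, and it needs only $\rho=e^{\delta L}$. For small $\delta$, the cost is less than half the saving, and $\delta L\le\gamma\sqrt K$ because $K\asymp L^2$.
\end{proof}

\section{Model size under direct i.i.d.\ sampling}\label{sec:data}
Let $\widehat G_M$ be the empirical CF of $M$ independent observations from $g$. For fixed $\gamma_{\mathcal G}>0$ and $\gamma_{\mathcal L}\ge0$, take
\[
\KG=\lfloor\gamma_{\mathcal G}\log^2M\rfloor,\quad\KL=\lfloor\gamma_{\mathcal L}\log^2M\rfloor,\quad
\rho=(\log M)^{3/c},\quad\eta'=(\log M)^{2/c}.
\]
Put $\widetilde G_M=\widehat G_M\mathbf 1_{\{|\eta|\le\eta'\}}$. Let $\widehat g_M$ be a measurable minimizer of $\|\widehat G-\widetilde G_M\|_{L_2(\R^d)}$ over $\cM(\KG,\KL;\rho)$, to within $1/M$. This is a continuous version of the squared loss of \cite{DE}, in which the model CF is also penalized outside the window.

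\begin{corollary}[Necessary and sufficient model size]\label{cor:data}
Let
\[
s=2\pi\sqrt{(\alpha+d/2)\min\{\gamma_{\mathcal G}+2\gamma_{\mathcal L},\ \gamma_{\mathcal G}/(1-r^2)\}} .
\]
Every estimator with values in $\cM(\KG,\KL;\rho)$ has squared $L_2$ error at least $M^{-s-o(1)}$, while
\[
\mathbb E\|g-\widehat g_M\|_{L_2}^2\le M^{-\min\{s,1\}+o(1)} .
\]
In particular, the rate $M^{-1+o(1)}$ is attainable in the class if and only if $s\ge1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\cE^2=M^{-s+o(1)}$, which proves the lower bound. Splitting the integral for $G$ at $v=1/|\eta|$ and using (A1) gives $|G(\eta)|\le C\exp(-|\eta|^c)$. Since $\widehat G_M(\eta)$ is unbiased with variance at most $1/M$, it follows that $\mathbb E\|\widetilde G_M-G\|_{L_2}^2\le M^{-1+o(1)}$. The triangle inequality and Plancherel's theorem yield $\|g-\widehat g_M\|_{L_2}\le\cE+2\|\widetilde G_M-G\|_{L_2}+1/M$.
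\end{proof}

For the one-dimensional Cauchy law, the smallest such model has, to leading order, $\log^2M/(8\pi^2)$ Gaussian and $\log^2M/(48\pi^2)$ Laplace components.

\section{Conclusion and future work}\label{sec:conclusion}
For heavy-tailed targets, a Laplace component replaces two Gaussians until the accumulated kinks reach the error tolerance. This determines the best error exponent, the optimal allocation, and the model size needed for nearly parametric estimation.

Our results concern best approximations and global minimizers, and do not address whether gradient training finds them. Other open problems are the optimal constant for unrestricted hidden parameters, the lower-order terms that matter at small budgets, and skewed or product targets such as the two-dimensional product-Cauchy law of \cite{DE}.

\appendix

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
Fix $0<\vartheta<j\pi/2$. On the strip $|\operatorname{Im}t|\le\vartheta$ we have $\|F_j(t)\|\le C_\vartheta e^{-d\operatorname{Re}t/4}$. Cut $[t_1,t_2]$ into $O(L^{1/4})$ intervals of length at most $L^{3/4}$. For such an interval $I$ with left endpoint $s$, put $n=L-\omega s\in[0,2L]$ and $P=|I|+4\sqrt L$. Define
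\[
\chi(t)=\pi^{-1/2}\int_{\dist(u,I)\le2\sqrt L}e^{-(t-u)^2}du,\qquad
\widetilde F(t)=\sum_{k\in\mathbb Z}(\chi F_j)(t+kP).
\]
With $D=\dist(\operatorname{Re}t,I)$, we have $|\chi(t)|\le Ce^{-(D-2\sqrt L)_+^2}$ and $\|F_j(t)\|\le Ce^{D-ds/4}$ on the strip. Also $|1-\chi|\le e^{-4L}$ on $I$. Thus $\widetilde F$ is $P$-periodic and holomorphic with norm $\lesssim e^{-ds/4}$ on the strip, and $\|\widetilde F-F_j\|\le Ce^{-ds/4-2L}$ on $I$. Its Fourier sum of degree $k_I=\lceil nP/(2\pi\vartheta)\rceil$ therefore approximates $F_j$ on $I$ to $\lesssim e^{-ds/4-n}$.

Since $|I|<P$, the $P$-periodic trigonometric polynomials of degree $k_I$ form a Chebyshev system of dimension $2k_I+1$ on $I$. Hence a positive measure with at most $k_I+1$ atoms in $I$ gives them the same integrals as $\mu|_I$ \cite[Chapter~II]{KS}. It preserves mass, and its error for $F_j$ is $\lesssim e^{-as}e^{-ds/4-n}=\eps$. The total number of atoms is
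\[
\frac1{2\pi\vartheta}\int_{t_1}^{t_2}(L-\omega t)\,dt+O(L^{7/4}).
\]
Finally, let $\vartheta\uparrow j\pi/2$ sufficiently slowly as $L\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:kink}}\label{app:kink}
Since $\KL\lesssim1$, it suffices to bound the largest summand, say the $\ell$th. Fix $\gamma\in(0,1)$ and an integer $n\ge1+1/\gamma$. Put $X=1+|\nu_\ell|$, $s=\eps^\gamma X$ and $I=[\nu_\ell-s,\nu_\ell+s]$. For large $L$ we have $1+|x|\ge X/2$ on $I$, so $\kappa_j\le4\kappa_\ell$ whenever $\nu_j\in I$.

There is $\Psi\in C_c^\infty(I)$, orthogonal to polynomials of degree less than $n$, with
\[
\Psi(\nu_\ell)=1,\qquad\Psi(\nu_j)\ge0\ \text{ for all }j,\qquad\|\Psi^{(i)}\|_\infty\lesssim s^{-i}\quad(i\le2).
\]
To construct it, take a rescaled nonnegative bump. Cancel its first $n$ moments by a correction supported in an open subinterval of length $2s/(\KL+1)$ that contains no $\nu_j$. The correction increases the bounds only by a fixed power of $\KL+1$.

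Away from a kink, a component with location $\nu$ and scale $b$ has $n$th derivative bounded by $C(b+|x-\nu|)^{-n-1}$. By \eqref{eq:rho1}, this is $\lesssim(1+|x|)^{-n-1}$. The latter bound also holds for $g_1$, by (A1). Taylor's theorem shows that $g_1$ and the components without a kink in $I$ contribute $\lesssim s^{n-1}X^{-n-1}\le\eps X^{-2}$ in absolute value to $\int\Psi''(g_1-f)$.

A Laplace density $\varphi_j$ satisfies $\varphi_j''=b_j^{-2}(\varphi_j-\delta_{\nu_j})$. If $\nu_j\in I$, it contributes $\kappa_j\big(\Psi(\nu_j)-\int\Psi\varphi_j\big)$, where $|\int\Psi\varphi_j|\lesssim s/b_j\lesssim\eps^\gamma$. For large $L$ these contributions sum to at least $\kappa_\ell/2$.

Finally, \eqref{eq:ray} and interpolation between $\|\Psi\|_{L_2}$ and $\|\Psi''\|_{L_2}$ give
\[
\Big|\int\Psi''(g_1-f)\Big|\le C\eps\Big(\int|\xi|^{5-d}|\mathcal F\Psi(\xi)|^2d\xi\Big)^{1/2}\lesssim\eps s^{d/2-2},
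\]
where $\mathcal F$ is the Fourier transform. Hence $\kappa_\ell X^{2-d/2}\lesssim\eps^{1-2\gamma}$. Since $\gamma$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
\paragraph{The marginal error.}
We claim that $E=g_1-f$ satisfies $\dist_*(E,\cP)\lesssim\eps$. For $d=1$, this is immediate from \eqref{eq:ray}. For $d=3$, \eqref{eq:ray} bounds $\|E'\|_{L_2}$, so $|E(x)-E(0)|\le C\eps|x|^{1/2}$. For $d=2$, we use
\[
\Big|\int_0^xE\Big|\le\int|\mathcal FE(\xi)|\min\{|x|,2/|\xi|\}\,d\xi .
\]
By $|\mathcal FE|\le2$ and \eqref{eq:ray}, the ranges $|\xi|\le\eps$, $\eps\le|\xi|\le1$ and $|\xi|\ge1$ contribute at most $C\eps|x|$, $C\eps\sqrt L\,|x|$ and $C\eps|x|^{1/2}$. Each is $\lesssim\eps w(x)$.

\paragraph{Recentering.}
Let $\varphi(x)=e^{-|x|/b}/(2b)$. Then $|\varphi'|\le1/(2b^2)$, and $\varphi'$ has total variation $2/b^2$. For $d=1$, the function $R=\varphi(\cdot-\nu)-\varphi+\nu\varphi'$ satisfies $\|R\|_\infty\le|\nu|/b^2$ and $\|R\|_{L_1}\le\nu^2/b^2$, so $\|R\|_{L_2}\le|\nu|^{3/2}/b^2$. For $d=2,3$, the function $R=\varphi(\cdot-\nu)-\varphi-\varphi(-\nu)+\varphi(0)$ satisfies $|R(x)|\le\min\{|x|,|\nu|\}/b^2$. In all cases $\|R\|_*\le|\nu|^{2-d/2}/b^2$. By Lemma~\ref{lem:kink}, the function
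\[
\int_0^\infty\big(\phi_v\,(q-\mL)(v)+\phi_v'\,m_o(v)\big)\,dv
\]
is within $\lesssim\eps$, in $\|\cdot\|_*$, of the Gaussian part of $f$ plus an element of $\cP$.

\paragraph{Restriction to $V$.}
Lemma~\ref{lem:kink} gives $\mL+|m_o|\lesssim\eps$. Since $\|\phi_v\|_*\le Cv^{-1/4}$ and $\|\phi_v'\|_*\le Cv^{-3/4}$, these two densities contribute $\lesssim\eps$ on $v\le L^2$. By (A1) and the one-dimensional case of Lemma~\ref{lem:quad}, $\int_0^{L^2}\phi_vq\,dv$ is within $\lesssim\eps$ of a sum of $o(L^2)$ Gaussians. On $V$, replacing $q$ by $q_0$ costs $O(e^{-cL^2})$. The range $v\ge e^{\tau L}$ contributes $\lesssim\eps$ modulo $\cP$, by \eqref{eq:taylor}, $\int(q+\mL)\le2$, $\delta J\ge2$ and $\tau\le4$. This proves the first assertion.

\paragraph{The bound on $m_o$.}
Let $d=1$, $v\in V$ and $I=\{\sqrt v\le|x|\le2\sqrt v\}$. The inequality $t^2e^{-t^2}\le Cte^{-2t}$, with $t=\sqrt v/b$, gives $vb^{-2}e^{-v/b^2}\le C\int_I\varphi$. Sum over the Laplace components and undo the recentering, noting that $\int_I\varphi'=0$. The Laplace part of $f$ is at most $f$, so
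\[
v\,\mL(v)\lesssim\int_Ig_1+\eps v^{1/4}\lesssim v^{-a},
\]
where we used $v\le e^{L/\omega}$. H\"older's inequality now gives
\[
|m_o(v)|\le\Big(\sum_\ell\kappa_\ell|\nu_\ell|^{3/2}\Big)^{2/3}\mL(v)^{1/3}\lesssim\eps^{2/3}v^{-(1+a)/3},
\]
as required. \qed

\section{Proof of Lemma~\ref{lem:alt}}\label{app:alt}
Identify each even function $F$ under consideration with $w(x)^{-1}\int_0^xF\in C_0(0,\infty)$, and let $k(x,v)$ correspond to $\phi_v$. A nonzero element of $\cS(A)$ is an exponential polynomial in $x^2$ with at most $|A|-1$ positive zeros. By Rolle's theorem, the same holds for its primitive, which vanishes at $0$. Thus $\cS(A)$ is a Haar space on $(0,\infty)$. Transposing the interpolation matrix shows that a nontrivial combination of $j$ functions $k(x_i,\cdot)$ has at most $j-1$ zeros in $V$, counted with multiplicity.

Let $\varpi(v)=\pm\prod_{z\in\Pi}(v-z)$, with the sign chosen so that $\varpi m\ge0$ on $V$. By \eqref{eq:residual}, $\varpi m>0$ almost everywhere. Polynomial interpolation in $v$ at $\Pi$ gives
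\[
k(\cdot,v)-\varpi(v)\widetilde k(\cdot,v)\in\cS(\Pi),
\]
where $\widetilde k$ is, up to sign, a divided difference and is smooth in $v$. Consider the approximants
\[
y+\sum_{j=1}^nc_j\widetilde k(\cdot,v_j),\qquad y\in\cS(\Pi),\quad c_j\ge0,\quad v_j\in V.
\]
A nontrivial combination of $S+1$ point evaluations that annihilates $\cS(\Pi)$ is nonzero on $\widetilde k(\cdot,v)$ for all $v\in V$, by the zero bound. So the $c_j$, and then $y$, are bounded along a minimizing sequence, and a best uniform approximant $h^*$ to $h$ exists.

Let $Q$ be the set of its nodes with positive weight, so that $h^*\in\cS(\Pi+Q)$. Let $A=\Pi+2Q$, except that a node at an endpoint of $V$ is counted once. Variations of $y$, the weights and the interior nodes realize every direction in $\cS(A)$ to first order.

Take any $|A|$ distinct points $x_i>0$, and let $R(\cdot,v)$ be $\widetilde k(\cdot,v)$ minus its interpolant from $\cS(A)$ at these points. For $x\notin\{x_i\}$, the function $\varpi R(x,\cdot)$ is a nontrivial combination of $k(x,\cdot)$ and the $k(x_i,\cdot)$ that vanishes on $A$. Its zeros are therefore exactly $A$. Hence $R(x,\cdot)$ does not change sign on $V$ and vanishes only on $Q$. If $h-h^*$ vanishes at all the $x_i$, then
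\begin{equation}\label{eq:R}
(h-h^*)(x)=\int_VR(x,v)\,\varpi(v)m(v)\,dv\ne0,\qquad x\notin\{x_i\}.
\end{equation}
In particular, $h\ne h^*$.

By optimality, zero is a best approximation to $h-h^*$ from the Haar space $\cS(A)$. The alternation theorem gives $|A|+1$ alternating extrema, and hence $|A|$ zeros, which we take as the $x_i$. By \eqref{eq:R}, for any $v\in V\setminus Q$, the function $R(\cdot,v)$ has the sign of $h-h^*$ wherever the latter is nonzero.

If $|Q|<n$, we can add the node $v$ with small weight $t$ and vary the other parameters so that $h^*$ moves by $tR(\cdot,v)+o(t)$. This reduces the error, a contradiction. Thus $|Q|=n$ and $|A|+1\ge S+2n-1$. \qed

\section{Proof of Lemma~\ref{lem:signs}}\label{app:signs}
We adapt the induction of \cite{KMV}. An upper bound on sign changes passes to pointwise limits, so we may assume that the $v_j$ are distinct and that $v_k$ is the smallest. The case $k=0$ is clear.

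The function equals $\phi_{v_k}*(F+c_k\delta_{x_k}+c_k'\delta_{x_k}')$, where $F$ has the same form with $k-1$ terms. If $c_k'=0$, the single atom adds at most two sign changes to those of $F$. Otherwise replace $\delta_{x_k}'$ by a difference quotient with a small step $t>0$. This gives atoms of opposite signs at $x_k$ and $x_k+t$. Since $F$ is analytic, it has constant sign on $(x_k,x_k+2t)$ for small $t$, or vanishes identically. In either case the pair adds at most two sign changes.

Convolution with a Gaussian does not increase the number of sign changes \cite{Karlin}. Letting $t\to0$ completes the induction. \qed

\end{document}
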